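# Expectiles gain twice as much as quantiles from spatial dependence: minimax exponents in a single index model driven by a Gaussian field

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel estimator of the spatial single index expectile converges almost completely at the rate $(\log n/n)^{\beta/(2\beta+1)}$, as for independent data. We ask how far this can be improved when $Y_i=Q(\langle\theta,X_i\rangle,\varepsilon_i)$. The index is known, the covariates are i.i.d., and $\varepsilon$ is an independent stationary Gaussian field with a known covariance of finite range. The unknown function $Q$ is $\beta$-Hölder in its first argument, and increasing and bi-Lipschitz in its second. For every such field we find the pointwise minimax rates of the conditional expectile and the conditional quantile, up to powers of $\log n$. Zeros of the spectral density can improve both. The gain in the exponent is twice as large for the expectile, until the rate $n^{-1/2}$ is reached. For $\beta=1$ and differenced white noise on the line, the exponents are $1/3$ for the kernel estimator, $2/5$ for the best quantile estimator and $7/15$ for the best expectile estimator.

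**Keywords:** functional spatial data; expectile; quantile; minimax lower bound; complete convergence; kriging

**Mathematics Subject Classification:** 62G08, 62C20, 62M40, 62R20

## 1. Introduction

Conditional quantiles and conditional expectiles [2] are standard measures of financial risk. Since expectiles are the quantiles of a transformed distribution [3], the choice between them is usually argued in terms of coherence, sensitivity and robustness. We show that spatial dependence creates a further difference: the two can have different optimal rates of convergence.

Kernel estimation of expectiles with a functional covariate was studied in [4] for independent data and in [5] for random fields. Chikr Elmezouar et al. [1] added the functional single index regression (FSIR) structure. When the index has a density bounded above and below and the regularity is $\beta$, their almost complete rate is $(\log n/n)^{\beta/(2\beta+1)}$. This is the classical exponent for independent data [7], and it remains the benchmark in recent spatial work such as [6].

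The literature on correlated errors supports this benchmark. For random design and under conditions on the error covariance, Yang [8] showed that the minimax rate is the worse of the independent rate and a term due to the errors alone. Kulik and Raimondo [9] treated heteroscedastic errors with long memory. Antipersistent errors can improve the rate in fixed design [11], but not that of the kernel estimator in random design [10]. Prewhitening [12] and the use of copula information [13] improve asymptotic variances. We know of no earlier result in which dependence separates the minimax exponents of quantiles and expectiles.

Our aim is to find both exponents in a submodel of [1] in which the noise need not be additive and the shape of the conditional law is unknown. We attach to the field a number $\nu_n$, which measures how well one site can be interpolated from imperfectly recovered neighbours. Up to logarithms, the effective sample size is $n\sqrt{\nu_n}$ for the quantile and $n\nu_n$ for the expectile, whose rate is also limited by $n^{-1/2}$. The lower bounds hold for all estimators.

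Several tools are borrowed. The estimators use control variates, as in quantile simulation [14], in the leave-one-out form used for randomized experiments [15]. The lower bound applies the van Trees argument [16] to the posterior law. Lemma 1 rests on a multivariate form of a familiar estimate for Christoffel functions; compare [17].

Section 2 presents the model and the estimators, and Section 3 the results. Section 4 discusses them and Section 5 concludes. The proofs are in the Appendix.

## 2. Materials and methods

### 2.1. Spatial framework

We observe $(X_i,Y_i)$ on $I_L=\{1,\dots,L\}^N$ and put $n=L^N$. The covariates lie in a separable Hilbert space, $\theta\ne0$ is a fixed index, and
$$U_i=\langle\theta,X_i\rangle,\qquad Y_i=Q(U_i,\varepsilon_i).$$
Each $\varepsilon_i$ is standard normal, with density $\phi$ and distribution function $\Phi$, and $Q(u,\cdot)$ is increasing.

Fix a curve $\mathfrak z$ with $u_0=\langle\theta,\mathfrak z\rangle\in(0,1)$ and a level $q\in(0,1)$. Put $z_q=\Phi^{-1}(q)$ and $\psi(x)=|q-\mathbf 1_{x<0}|\,x$. The conditional quantile $\eta_q$ and the conditional expectile $\xi_q$ at $\mathfrak z$ are given by
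$$\eta_q=Q(u_0,z_q),\qquad \mathbb E\,\psi\big(Q(u_0,\varepsilon_0)-\xi_q\big)=0.$$

Let $f(\omega)=\sum_j\operatorname{Cov}(\varepsilon_0,\varepsilon_j)e^{\mathrm ij\cdot\omega}$ be the spectral density. With the normalized measure on the torus $[-\pi,\pi]^N$, define
$$f_L(\omega)=\max_{|\omega'-\omega|_\infty\le1/L}f(\omega'),\qquad \nu_L(t)=\int\frac{d\omega}{f_L(\omega)+t^2}.$$

### 2.2. The corrected estimators

Given a pilot estimate $\widetilde Q$ and a filter $b$ with $b_0=1$, form residuals and leave-one-out predictions of the noise:
$$e_i=\widetilde Q(U_i,\cdot)^{-1}(Y_i),\qquad p_i=-\sum_{j\ne0}b_je_{i+j}.\tag{2.1}$$
For a set of sites and an interval $B$, let $\mathrm{Av}$ be the average over the set, and $\mathrm{Av}_B$ the average over its sites with $U_i\in B$. Let $D_i$ be a function of $p_i$.

We estimate $Q(u,z)$ by the empirical quantile of $\{Y_i:U_i\in B\}$ at the corrected level
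$$\widehat\alpha=\Phi(z)+\mathrm{Av}_BD-\mathrm{Av}\,D.\tag{2.2}$$
We estimate $\xi_q$ by the root $x$ of
$$\mathrm{Av}_B\,\psi(Y-x)=\mathrm{Av}_BD-\mathrm{Av}\,D.\tag{2.3}$$
With $D=0$, this is the estimator of [1] for the uniform kernel. We iterate (2.2) on separate blocks to refine the pilot, and then use (2.3) once. The Appendix specifies $b$, $B$ and $D$.

## 3. Results

Fix $0<\beta\le1$, $\Lambda\ge2$ and an integer $r\ge1$. We use the following conditions.

**(H1)** The $X_i$ are i.i.d., and $U_i$ takes values in $[0,1]$ with a density between $1/\Lambda$ and $\Lambda$.

**(H2)** The field $\varepsilon$ is stationary, Gaussian and independent of $(X_i)$, and $\operatorname{Cov}(\varepsilon_0,\varepsilon_j)=0$ for $|j|_\infty>r$.

**(H3)** Each $Q(u,\cdot)$ belongs to the set $\mathcal C$ of functions with value at $0$ in $[-\Lambda,\Lambda]$ and all difference quotients in $[1/\Lambda,\Lambda]$. Moreover,
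$$|Q(u,z)-Q(u',z)|\le\Lambda(1+|z|)\,|u-u'|^\beta.$$

Let $\mathcal P$ be the set of these laws for fixed $\theta,f,\beta,\Lambda$. Estimators may use these four quantities. The function $Q$ and the law of the covariate are unknown.

### 3.1. Comments on the assumptions

The observed field is $r$-dependent and $Y$ has bounded conditional moments of every order. The mixing, small-ball, moment and regularity conditions of [1] therefore hold, with $a=1$ and $k_1=k_2=\beta$ in the notation used there. Condition (H3) covers Gaussian location–scale models and also lets the shape of the law vary with the index.

### 3.2. Minimax rates

Put $\gamma=\beta/(2\beta+1)$. The function $t\mapsto nt^{2+1/\beta}\sqrt{\nu_L(t)}$ increases from $0$ to $\infty$. Let $t_n$ be the point where it equals $1$, and put $\nu_n=\nu_L(t_n)$. The two rates are
$$t_n=\big(n\sqrt{\nu_n}\big)^{-\gamma},\qquad \rho_n=(n\nu_n)^{-\gamma}+n^{-1/2}.$$

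**Theorem 1.** *Under (H1)–(H3), there are constants $c,C>0$ such that the following hold for all large $L$.*

*(i) There are estimators $\widehat\eta$ and $\widehat\xi$ with*
$$\sup_{\mathcal P}\Pr\Big(|\widehat\eta-\eta_q|>t_n\log^Cn\ \text{ or }\ |\widehat\xi-\xi_q|>\rho_n\log^Cn\Big)\le2e^{-(\log n)^2/8}.$$
*In particular, both bounds hold almost completely.*

*(ii) Every estimator $S$ satisfies*
$$\sup_{\mathcal P}\Pr\big(|S-\eta_q|>t_n\log^{-C}n\big)\ge c,\qquad \sup_{\mathcal P}\Pr\big(|S-\xi_q|>\rho_n\log^{-C}n\big)\ge c.$$

**Corollary 3.1.** *Let $f$ be proportional to $\big(\sum_{k=1}^N(1-\cos\omega_k)\big)^\kappa$, where $\kappa>N/2$ is an integer. Then*
$$t_n\asymp n^{-\gamma_1},\qquad\rho_n\asymp n^{-\gamma_2},\qquad \gamma_1=\frac1{1+1/\beta+N/(2\kappa)},\qquad\gamma_2=\min\Big(2\gamma_1-\gamma,\frac12\Big),$$
*and $\gamma<\gamma_1<\gamma_2$.*

The kernel estimator does not share these gains. Let $\check\xi$ solve $\sum_iK(|U_i-u_0|/h)\,\psi(Y_i-\check\xi)=0$, where $K$ is supported on $[0,1]$ and lies between two positive constants on $(0,1)$.

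**Proposition 3.2.** *Under (H1)–(H3), there is $c>0$ such that, for any deterministic bandwidths with $h\to0$ and $nh\to\infty$,*
$$\sup_{\mathcal P}\Pr\big(|\check\xi-\xi_q|\ge cn^{-\gamma}\big)\ge c\quad\text{for all large }L.$$

## 4. Discussion

### 4.1. The effect of the spatial dependence

For $\beta=1$, the exponents are as follows.

| Noise field | Kernel expectile | Minimax quantile | Minimax expectile |
|---|---|---|---|
| Independent | $1/3$ | $1/3$ | $1/3$ |
| $\kappa=N$ | $1/3$ | $2/5$ | $7/15$ |
| $\kappa=2N$ | $1/3$ | $4/9$ | $1/2$ |

On the line, the second row is differenced white noise. In the plane, it is white noise minus its average over the four neighbours, a filter of the kind used for detrending in [1, Section 5.2]. We make no claim that the financial data analysed there have such a spectrum.

If $1/f$ is integrable, then $\nu_n$ is bounded, and Theorem 1(ii) shows that no estimator improves the exponent of [1].

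### 4.2. Why the expectile gains twice as much

Informally, if the noise is recovered with error $t$ at the other sites, kriging predicts $\varepsilon_i$ with error $w=\nu_L(t)^{-1/2}$. The prediction is independent of $U_i$, so it can serve as a control variate. The expectile score is Lipschitz, and its variance falls to order $w^2$. The quantile score has a jump, and its variance falls only to order $w$, the probability of predicting the wrong side of the jump.

Recovering the noise requires all the conditional quantiles. This gives the equation $t=(w/n)^\gamma$ that defines $t_n$. Lemma 4 shows that this cost is unavoidable: the unresolved part of $Q$ acts like added white noise.

## 5. Conclusions

For single index models driven by a Gaussian field of finite range, the spectral density determines the minimax exponents of conditional expectiles and quantiles. The independent rate can be improved polynomially, and the expectile can be strictly easier to estimate than the quantile. We have not determined the powers of the logarithm. An unknown index, an unknown covariance and dependent covariates are not treated.

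## References

1. Z. Chikr Elmezouar, F. Alshahrani, I. M. Almanjahie, S. Bouzebda, Z. Kaid, A. Laksaci, Strong consistency rate in functional single index expectile model for spatial data, *AIMS Math.*, **9** (2024), 5550–5581.
2. W. K. Newey, J. L. Powell, Asymmetric least squares estimation and testing, *Econometrica*, **55** (1987), 819–847.
3. M. C. Jones, Expectiles and M-quantiles are quantiles, *Stat. Probab. Lett.*, **20** (1994), 149–153.
4. M. Mohammedi, S. Bouzebda, A. Laksaci, The consistency and asymptotic normality of the kernel type expectile regression estimator for functional data, *J. Multivar. Anal.*, **181** (2021), 104673.
5. M. Rachdi, A. Laksaci, N. M. Al-Kandari, Expectile regression for spatial functional data analysis (sFDA), *Metrika*, **85** (2022), 627–655.
6. S. Bouka, Spatial functional $k$-nearest-neighbour regression under polynomial dependence, arXiv:2610.02921.
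7. C. J. Stone, Optimal rates of convergence for nonparametric estimators, *Ann. Stat.*, **8** (1980), 1348–1360.
8. Y. Yang, Nonparametric regression with dependent errors, *Bernoulli*, **7** (2001), 633–655.
9. R. Kulik, M. Raimondo, Wavelet regression in random design with heteroscedastic dependent errors, *Ann. Stat.*, **37** (2009), 3396–3430.
10. R. Kulik, P. Lorek, Some results on random design regression with long memory errors and predictors, arXiv:1102.4372.
11. E. Caron, J. Dedecker, B. Michel, Gaussian linear model selection in a dependent context, arXiv:2005.01058.
12. Z. Xiao, O. B. Linton, R. J. Carroll, E. Mammen, More efficient local polynomial estimation in nonparametric regression with autocorrelated errors, *J. Am. Stat. Assoc.*, **98** (2003), 980–992.
13. X. Chen, W. B. Wu, Y. Yi, Efficient estimation of copula-based semiparametric Markov models, *Ann. Stat.*, **37** (2009), 4214–4253.
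14. T. C. Hesterberg, B. L. Nelson, Control variates for probability and quantile estimation, *Manage. Sci.*, **44** (1998), 1295–1312.
15. E. Wu, J. A. Gagnon-Bartsch, The LOOP estimator: adjusting for covariates in randomized experiments, *Eval. Rev.*, **42** (2018), 458–488.
16. R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli*, **1** (1995), 59–79.
17. G. Mastroianni, V. Totik, Weighted polynomial inequalities with doubling and $A_\infty$ weights, *Constr. Approx.*, **16** (2000), 37–71.
18. K. Mahler, On some inequalities for polynomials in several variables, *J. London Math. Soc.*, **37** (1962), 341–344.
19. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.

## Appendix

Throughout, $n$ is large and
$$d=1/\beta,\qquad\ell=\lceil\log n\rceil,\qquad t=t_n,\qquad w=\nu_n^{-1/2}.$$
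Constants $c,C$ depend only on $N,r,f,\beta,\Lambda,q,u_0$. We write $x\lesssim y$ for $x\le\ell^Cy$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. A sum of $r$-dependent variables splits into $(r+1)^N$ sums of independent ones, and we apply Bernstein's inequality to each.

The definitions give $nt^{2+d}=w$ and $t^2\le w^2\le\|f\|_\infty+t^2$. Hence
$$nt^{2+d}=w,\qquad t\le w\le C,\qquad n^{-1/2}\le t\le Cn^{-\gamma},\qquad t/w\le Cn^{-c}.\tag{A.1}$$
For the last bound, note that $f$ is analytic and not identically zero, so $\int f^{-\alpha}<\infty$ for some $\alpha\in(0,1)$. Then $t^2/w^2\le\int t^2/(f+t^2)\le t^{2\alpha}\int f^{-\alpha}$.

Let $\Sigma_L$ be the covariance matrix of $\varepsilon$ on $I_L$. It is invertible because $f>0$ almost everywhere. Put $\Gamma_L=\Sigma_L+t^2I$.

**Lemma 1.** *For all side lengths $L'\le L$,*
$$\nu_L(t)\le C(L/L')^{2rN}\nu_{L'}(t),\qquad c\,\nu_L(t)\le\max_i(\Gamma_L^{-1})_{ii}\le C\nu_L(t).$$

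*Proof of Lemma 1.* Put $g=f+t^2$ and $g_L=f_L+t^2$. Trigonometric Lagrange interpolation at the nodes $\omega_k+j/(rL)$, $|j|\le r$, in each coordinate gives
$$g(\omega')\le Cg_L(\omega)\prod_{k=1}^N\big(1+L|\omega_k'-\omega_k|\big)^{2r}.\tag{A.2}$$
This proves the first assertion.

For $b\in\mathbb C^{I_L}$, let $\hat b(\omega)=\sum_jb_je^{\mathrm ij\cdot\omega}$, so that $b^*\Gamma_Lb=\int g|\hat b|^2$. The function $\mathcal K(\omega)=\sup_b|\hat b(\omega)|^2/b^*\Gamma_Lb$ has integral $\operatorname{tr}\Gamma_L^{-1}$. We show that $\mathcal K\asymp n/g_L$.

For the lower bound, let $s=\lceil L/(r+1)\rceil$ and choose $b$ with
$$|\hat b(\omega')|=\prod_k\Big|s^{-1}\sum_{j=0}^{s-1}e^{\mathrm ij(\omega_k'-\omega_k)}\Big|^{r+1}.$$
Then $|\hat b(\omega)|=1$, and (A.2) gives $b^*\Gamma_Lb\le Cg_L(\omega)/n$.

For the upper bound, let $P$ be a polynomial of degree at most $2r$ in each variable with $|P(e^{\mathrm i\omega'})|=g(\omega')$, and let $H(z)=(\sum_jb_jz^j)^2$. The product $PH$ has at most $Cn$ coefficients, each bounded by $\int|PH|=b^*\Gamma_Lb$. Its degree is $O(L)$, so $|PH|\le Cn\,b^*\Gamma_Lb$ on the polydisc $\{|z_k-e^{\mathrm i\omega_k}|\le1/L\text{ for all }k\}$.

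Let $\mathcal M$ denote the geometric mean of the modulus over the distinguished boundary of this polydisc. Subharmonicity gives $|\hat b(\omega)|^2\le\mathcal M(H)$. Mahler's inequality [18] bounds the sum of the absolute coefficients of a polynomial with degrees $d_k$ by $2^{\sum d_k}$ times its geometric mean on the unit torus. After rescaling, it gives $g_L(\omega)\le4^{rN}\mathcal M(P)$. Since $\mathcal M$ is multiplicative, $\mathcal K\le Cn/g_L$.

Thus $\operatorname{tr}\Gamma_L^{-1}\asymp n\nu_L(t)$, which bounds the largest diagonal entry from below. Finally, $(\Gamma_L^{-1})_{ii}=\sup_b|b_i|^2/b^*\Gamma_Lb$. Translating $b$ to $n$ positions inside $I_{2L}$ gives
$$n(\Gamma_L^{-1})_{ii}\le\operatorname{tr}\Gamma_{2L}^{-1}\le Cn\,\nu_L(t).\qquad\square$$

### Proof of Theorem 1(i)

Let $L'=\lfloor L/\ell^4\rfloor$ and $m=L'^N$, so that $n/m\lesssim1$. Take the column of $\Gamma_{L'}^{-1}$ with the largest diagonal entry. Divide it by that entry and move the entry to the origin. Then subtract its translate by $L'$ along the first axis. By Lemma 1, the resulting filter $b$ is supported in $[-2L',2L']^N$ and satisfies
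$$b_0=1,\qquad\sum_jb_j=0,\qquad\mathbb E\Big(\sum_jb_j\varepsilon_j\Big)^2+t^2\sum_jb_j^2\lesssim w^2.\tag{A.3}$$

A *block* is a cube of side $5L'$. Averages are taken over its central cube of side $L'$, where (2.1) uses only data from the block. With $J=\lceil\log\ell\rceil$, choose $\ell^2(J+1)$ blocks in $I_L$ at mutual distances greater than $r$. Their data are independent.

Let $\|\cdot\|$ be the norm of $L^2(\phi)$. A pilot is *$\tau$-accurate* if all its sections $\widetilde Q(u,\cdot)$ lie in $\mathcal C$ and
$$\int_0^1\|(\widetilde Q-Q)(u,\cdot)\|^2du+\|(\widetilde Q-Q)(u_0,\cdot)\|^2\le\tau^2.$$
The result follows from the next lemma.

**Lemma 2.** *Fix a $\tau$-accurate pilot with $\tau\ge t$, and put $\tau'=t(\tau/t)^\gamma$. From one block we can construct:*

*(a) an estimate $\widehat Q$ with $\sup_u\mathbb E\|(\widehat Q-Q)(u,\cdot)\|^2\lesssim\tau'^2$, uniformly in $\tau$;*

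*(b) if $\tau\lesssim t$, estimates of $\eta_q$ and $\xi_q$ whose errors are $\lesssim t$ and $\lesssim\rho_n$ with probability at least $1-1/\ell$.*

Project each section of $\widehat Q$ onto the closed convex set $\mathcal C\subset L^2(\phi)$. This does not increase the error. By Markov's inequality, the new pilot is $\ell^{C_1}\tau'$-accurate with probability at least $1-1/\ell$, for a fixed $C_1$.

Start from $\widetilde Q(u,z)=z$, which is $\tau_0$-accurate for a constant $\tau_0$. Iterate on fresh blocks with $\tau_{j+1}=\ell^{C_1}t(\tau_j/t)^\gamma$. Since $\gamma\le1/3$,
$$\tau_J/t\le\ell^{3C_1/2}(\tau_0/t)^{3^{-J}}\lesssim1.$$
Apply (b) on one more block. The whole run fails with probability at most $(J+1)/\ell\le1/4$. Take the medians of $\ell^2$ independent runs. Hoeffding's inequality gives (i). $\square$

The proof of Lemma 2 uses a variance bound. A superscript $(j)$ means that $U_j$ is replaced by an independent copy $U_j'$.

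**Lemma 3.** *Let $\pi_B=\Pr(U_0\in B)$ satisfy $m\pi_B\ge4\ell^2$. Suppose that each $Z_i$ is a function of $\varepsilon$ and $(U_j)_{j\ne i}$, with*
$$\mathbb EZ_i^2+\sum_j\mathbb E\big(Z_i-Z_i^{(j)}\big)^2\le V.$$
*Then $\mathbb E[(\mathrm{Av}_BZ-\mathrm{Av}\,Z)^2\mathbf 1_{\mathcal G}]\lesssim V/(m\pi_B)$ for an event $\mathcal G$ with negligible complement.*

*Proof of Lemma 3.* Let $k_i=\mathbf 1_B(U_i)-\pi_B$. For $i\ne j$,
$$\mathbb E[k_iZ_ik_jZ_j]=\mathbb E\big[k_i(Z_i-Z_i^{(j)})\,k_j(Z_j-Z_j^{(i)})\big].$$
Indeed, in each of the other three terms on the right, $k_i$ or $k_j$ is independent of the remaining factors. Since $k_i$ is independent of $(Z_i,Z_i^{(j)})$, the inequality $2xy\le x^2+y^2$ gives $\mathbb E(\sum k_iZ_i)^2\le m\pi_BV$. Now
$$\mathrm{Av}_BZ-\mathrm{Av}\,Z=\frac{\sum k_iZ_i-(\mathrm{Av}\,Z)\sum k_i}{m\pi_B+\sum k_i},\qquad\mathbb E(\mathrm{Av}\,Z)^2\le V.$$
Take $\mathcal G=\{|\sum k_i|\le\ell\sqrt{m\pi_B}\}$ and use Bernstein's inequality. $\square$

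*Proof of Lemma 2.* Put $v=w\tau/t$. Then $v\ge\tau$ and $v/n=\tau'^{\,2+d}$.

**Step 1: the prediction error.** Let $\zeta=\varepsilon_0-p_0$. We claim that
$$\mathbb E\zeta^2\lesssim v^2,\qquad\sup_s\phi(s)\,\mathbb E[\zeta^2\mid\varepsilon_0=s]\lesssim v^2,\qquad\sum_j\mathbb E\big(p_0-p_0^{(j)}\big)^2\lesssim v^2.\tag{A.4}$$
The variable $\delta_j=e_j-\varepsilon_j$ is a function of $(U_j,\varepsilon_j)$ bounded by $\Lambda|\widetilde Q-Q|(U_j,\varepsilon_j)$. Thus $\mathbb E\delta_j^2\le C\tau^2$. By (A.3),
$$\zeta=\sum_jb_j\varepsilon_j-\mathbb E\delta_0+\sum_{j\ne0}b_j(\delta_j-\mathbb E\delta_j),\qquad\tau^2\sum_jb_j^2\lesssim v^2.$$
The first bound follows by $r$-dependence. The third follows from $p_0-p_0^{(j)}=-b_j(\delta_j-\delta_j^{(j)})$ for $j\ne0$.

For the second, the Gaussian sum has conditional second moment at most $1+s^2$ times its variance. The terms of the last sum with $|j|_\infty>r$ are jointly independent of $\varepsilon_0$. For $0<|j|_\infty\le r$, the pair $(\varepsilon_0,\varepsilon_j)$ is nondegenerate, so its density at $(s,s')$ is at most $C\phi(s')$. Hence $\phi(s)\mathbb E[\delta_j^2\mid\varepsilon_0=s]\le C\tau^2$. This proves (A.4).

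**Step 2: the quantile estimate.** Fix $(u,z)$ and set
$$x=\frac{\tau'}{\sqrt{\phi(z)}},\qquad y=\frac v{\sqrt{\phi(z)}},\qquad h=\frac nm(\ell^3x)^d.$$
If $h>1$, put $\widehat Q(u,z)=0$. Such $z$ satisfy $\phi(z)\lesssim\tau'^2$. Since $\tau'^2\ge1/n$, their contribution to the squared norm is at most $C\int(1+z^2)\min\{\phi(z),\ell^C\tau'^2\}\,dz\lesssim\tau'^2$.

Suppose now that $h\le1$. Then $x\le\ell^{-3}$, $\phi(z)\ge1/n$ and $|z|\le\ell$. In particular, $\phi(s)\asymp\phi(z)$ for $|s-z|\le2/\ell$. Let $B=[u-h,u+h]\cap[0,1]$. Since $d\ge1$,
$$m\pi_B\,x\phi(z)\ge c\ell^3n\tau'^{\,1+d}\phi(z)^{(1-d)/2}\ge c\ell^3w/t\ge c\ell^3.\tag{A.5}$$
Use (2.2) with
$$D_i=\begin{cases}\min\{1,(z-p_i)_+/v\},&y\le1/\ell,\\ \mathbf 1_{z\ge0},&y>1/\ell.\end{cases}$$
Truncate the estimate to $[-\Lambda(1+|z|),\Lambda(1+|z|)]$. Set it to $0$ if the window is empty or $\widehat\alpha\notin(0,1)$.

**Step 3: the variance.** We show that $Z_i=\mathbf 1_{\varepsilon_i\le z}-D_i$ satisfies Lemma 3 with $V\lesssim v\sqrt{\phi(z)}$. If $y>1/\ell$, we can take $V=\Phi(-|z|)\le2\phi(z)\le2\ell v\sqrt{\phi(z)}$.

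If $y\le1/\ell$, note that $Z_0\ne0$ implies $|\varepsilon_0-z|\le|\zeta|+v$, and that $v\le y$. By (A.4) and the conditional Markov inequality,
$$\Pr(Z_0\ne0)\lesssim y\phi(z)+\int_{|s-z|>2y}\frac{v^2\,ds}{(s-z)^2}\lesssim v\sqrt{\phi(z)}.$$
Let $R_j=\min\{1,(p_0-p_0^{(j)})^2/v^2\}$. These variables are $r$-dependent, lie in $[0,1]$ and have total mean $\lesssim1$. Thus $\sum R_j\lesssim1$ outside a negligible event. Also,
$$\big(Z_0-Z_0^{(j)}\big)^2\le R_j\big(\mathbf 1_{Z_0\ne0}+\mathbf 1_{Z_0^{(j)}\ne0}\big).$$
By the symmetry between $U_j$ and $U_j'$,
$$\sum_j\mathbb E\big(Z_0-Z_0^{(j)}\big)^2\le2\,\mathbb E\Big[\mathbf 1_{Z_0\ne0}\sum_jR_j\Big]\lesssim v\sqrt{\phi(z)}.$$

**Step 4: inversion.** Let $F_B$ be the empirical distribution function of $\{\varepsilon_i:U_i\in B\}$. Then
$$F_B(z)-\widehat\alpha=(\mathrm{Av}_BZ-\mathrm{Av}\,Z)+\big(\mathrm{Av}\,\mathbf 1_{\varepsilon\le z}-\Phi(z)\big).$$
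By Lemma 3, its second moment on $\mathcal G$ is
$$\lesssim\frac{v\sqrt{\phi(z)}}{nx^d}+\frac{\phi(z)}n=x^2\phi(z)^{(3+d)/2}+\frac{\phi(z)}n\le2x^2\phi(z)^2.$$
So $\Delta=|F_B(z)-\widehat\alpha|/(x\phi(z))$ satisfies $\mathbb E[\Delta^2\mathbf 1_{\mathcal G}]\lesssim1$.

Outside a negligible event, two further properties hold:

- By (A.5) and Bernstein's inequality, each interval $(z+jx,z+(j+1)x]$, $j\in\mathbb Z$, contained in $[z-1/\ell,z+1/\ell]$ has $F_B$-mass at least $c_1x\phi(z)$.
- All $|\varepsilon_i|$ are at most $\ell$, so $|Y_i-Q(u,\varepsilon_i)|\lesssim x$ whenever $U_i\in B$.

Let $k=\lfloor\Delta/c_1\rfloor+1$. If $kx\le1/\ell$, then $F_B(z-kx)<\widehat\alpha<F_B(z+kx)$. The $\widehat\alpha$-quantile of $F_B$ is then within $kx$ of $z$, and (H3) gives $|\widehat Q-Q|(u,z)\lesssim(1+\Delta)x$. If $kx>1/\ell$, the same bound follows from the truncation. Hence
$$\mathbb E(\widehat Q-Q)^2(u,z)\lesssim\tau'^2/\phi(z).$$
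Integrating against $\phi$ over these $z$, which lie in $[-\ell,\ell]$, proves (a). If $\tau\lesssim t$, then $h\le1$ at $z=z_q$, and Markov's inequality gives the quantile part of (b).

**Step 5: the expectile.** Now $v\lesssim w$. Put $x=(w^2/n)^\gamma=tw^\gamma$, and define $h$ and $B$ from $x$ as in Step 2, with $u=u_0$. Then $nx^d=w^2/x^2\ge c$, so $m\pi_B\ge c\ell^3$.

Let $\widetilde\xi$ be the $q$-expectile of $\widetilde Q(u_0,\varepsilon_0)$. The slopes of $\psi$ lie between $\min(q,1-q)$ and $1$, so $|\widetilde\xi-\xi_q|\le C\tau$. Use (2.3) with $D_i=\psi(\widetilde Q(u_0,p_i)-\widetilde\xi)$, and put
$$Z_i=\psi\big(Q(u_0,\varepsilon_i)-\xi_q\big)-D_i.$$
As $D_i$ is $\Lambda$-Lipschitz in $p_i$, the accuracy of the pilot at $u_0$ and (A.4) show that Lemma 3 applies with $V\lesssim w^2$. The error of the root is at most a constant times
$$\mathrm{Av}_B|Y-Q(u_0,\varepsilon)|+|\mathrm{Av}_BZ-\mathrm{Av}\,Z|+\big|\mathrm{Av}\,\psi(Q(u_0,\varepsilon)-\xi_q)\big|.$$
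Outside a negligible event, these three terms have $L^2$ norms $\lesssim x$, $\lesssim w/\sqrt{nx^d}=x$ and $\lesssim n^{-1/2}$. Markov's inequality completes (b). $\square$

### Proof of Theorem 1(ii)

Take $U_i$ uniform and $X_i=U_i\theta/\langle\theta,\theta\rangle$. Write $\Sigma=\Sigma_L$ and $\Gamma=\Gamma_L$.

**The term $n^{-1/2}$.** Let $Q_0(z)=z$ if $q\ne1/2$, and $Q_0(z)=z+z_+/2$ if $q=1/2$. The $q$-expectile of $Q_0(\varepsilon_0)$ is not zero. Consider $Q(u,z)=Q_0(\sigma z)$ with $\sigma=1$ and $\sigma=1+n^{-1/2}$. The two expectiles differ by at least $cn^{-1/2}$. The Kullback–Leibler divergence between the laws equals that between $N(0,\Sigma)$ and $N(0,\sigma^2\Sigma)$, which is bounded. Le Cam's two-point argument gives this term.

**The prior.** Fix smooth functions $k$ and $\chi$ supported in $(-1/2,1/2)$, with sufficiently small $C^1$ norms. Let $k$ be odd and not zero, and let $\chi\ge0$ with $\chi(0)>0$. A *bump of size $(a,w')$* is a translate of
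$$(u,y)\mapsto a\,k(u/a^d)\,\chi(y/w').$$
It is supported in an $a^d\times w'$ rectangle.

Let $a=t/\ell^2$, and fix a closed interval $\mathcal U\subset[0,1]$ of positive length that does not contain $u_0$. Place bumps $g_1,\dots,g_M$ of size $(a,w)$ on a grid of $\lfloor|\mathcal U|/a^d\rfloor\times\lceil1/w\rceil$ rectangles in $\mathcal U\times[0,1+w]$. Add one bump $g_0$, centred at $y=z_q$, whose factor $k$ is maximal at $u_0$. Its size is
$$(a_0,w_0)=\begin{cases}(t/\ell^2,\ w)&\text{for the quantile},\\ \big((w^2/n)^\gamma/\ell^2,\ 1\big)&\text{for the expectile}.\end{cases}$$
All the rectangles are disjoint. In both cases, (A.1) gives $a_0\le t$, $a_0=o(w_0)$ and
$$\mathcal I:=na_0^{2+d}\Big(\frac{w_0}{w^2}+\frac1{w_0}\Big)\le C\ell^{-6}.\tag{A.6}$$

For $\vartheta\in[-1,1]^{M+1}$, define
$$T_\vartheta(u,y)=y+\sum_{j=0}^M\vartheta_jg_j(u,y),\qquad Q_\vartheta(u,\cdot)=T_\vartheta(u,\cdot)^{-1}.$$
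We have $|\partial_yT_\vartheta-1|\le1/2$ and $|T_\vartheta(u,y)-T_\vartheta(u',y)|\le|u-u'|^\beta$. Thus $Q_\vartheta$ satisfies (H3).

The section $Q_\vartheta(u_0,\cdot)$ depends only on $\vartheta_0$ and is nonincreasing in it. Its derivative in $\vartheta_0$ is at most $-ca_0$ for $|z-z_q|\le cw_0$. Therefore the target $\Xi$, which is $\eta_q$ or $\xi_q$ according to the case, satisfies
$$|\Xi(\vartheta_0)-\Xi(\vartheta_0')|\ge ca_0|\vartheta_0-\vartheta_0'|.\tag{A.7}$$

Give the $\vartheta_j$ independent prior densities proportional to $(1-x^2)^{2\ell}$. Probabilities below refer to the joint law of $\vartheta$ and the data $\mathcal D$.

Since $T_\vartheta(u,\cdot)$ fixes the edges of the rectangles, $(U_i,Y_i)$ lies in a rectangle exactly when $(U_i,\varepsilon_i)$ does. Let $N_j$ count the observations in rectangle $j$. By (A.1), $na^dw=(w/t)^2\ell^{-2d}\ge n^c$. Hence $M\le n$, and with probability tending to one, $N_j\le Cna^dw$ for all $j\ge1$. On that event,
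$$N_j\,t^2/w^2\le C\ell^{-2},\qquad N_j\,a^2/w^2\le C\ell^{-6}\qquad(j\ge1).\tag{A.8}$$

Let $G$ be the $n\times M$ matrix with entries $g_j(U_i,Y_i)$, $j\ge1$, and let $\mathbf g$ be the vector with entries $g_0(U_i,Y_i)$. Both are functions of the data alone. The main step is the following lemma, proved below.

**Lemma 4.** *With probability tending to one, $\Sigma+GG^\top\succeq c\ell^{-4}\Gamma$.*

**The information on $\vartheta_0$.** The variables $g_0(U_i,\varepsilon_i)$ are centred and uncorrelated, because $\int k=0$. Their variance is at most $a_0^{2+d}w_0$. They differ from the entries of $\mathbf g$ at no more than $N_0$ sites, and by at most $a_0^2/w_0$. Also $\mathbb EN_0\le na_0^dw_0$. Lemma 1 and $\Gamma^{-1}\preceq t^{-2}I$ then give
$$\mathbb E\,\mathbf g^\top\Gamma^{-1}\mathbf g\le C\mathcal I,\qquad\mathbb EN_0\,a_0^2/w_0^2\le\mathcal I.$$
By (A.6) and Lemma 4, with probability tending to one we have $N_0a_0^2/w_0^2\le1$ and
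$$\min_{\lambda'\in\mathbb R^M}\Big\{(\mathbf g+G\lambda')^\top\Sigma^{-1}(\mathbf g+G\lambda')+|\lambda'|^2\Big\}=\mathbf g^\top(\Sigma+GG^\top)^{-1}\mathbf g\le1.\tag{A.9}$$
Let $\lambda=(1,\lambda')$, where $\lambda'$ is the minimizer. This direction depends only on the data.

**The posterior variance.** With $\mathbf T=(T_\vartheta(U_i,Y_i))_i$, the likelihood is proportional to
$$\exp\big(-\tfrac12\mathbf T^\top\Sigma^{-1}\mathbf T\big)\prod_i\partial_yT_\vartheta(U_i,Y_i).$$
Write the posterior density as $e^{-\Psi}$. It vanishes to order $2\ell$ on the boundary of the cube. Integration by parts gives
$$\operatorname{Cov}(\vartheta_0,\partial_\lambda\Psi\mid\mathcal D)=1,\qquad\mathbb E[(\partial_\lambda\Psi)^2\mid\mathcal D]=\mathbb E[\partial_\lambda^2\Psi\mid\mathcal D].$$
Thus $\operatorname{Var}(\vartheta_0\mid\mathcal D)\ge1/\mathbb E[\partial_\lambda^2\Psi\mid\mathcal D]$. As $T_\vartheta$ is affine in $\vartheta$,
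$$\partial_\lambda^2\Psi=(\mathbf g+G\lambda')^\top\Sigma^{-1}(\mathbf g+G\lambda')+\sum_i\Big(\frac{\sum_j\lambda_j\partial_yg_j}{\partial_yT_\vartheta}\Big)^2(U_i,Y_i)+4\ell\sum_j\lambda_j^2\frac{1+\vartheta_j^2}{(1-\vartheta_j^2)^2}.$$
On the events above, $|\lambda|^2\le2$ and the first term is at most $1$. The second is at most $C|\lambda|^2$, by (A.8), the bound on $N_0$ and the disjointness of the supports. For the third, the prior satisfies
$$\mathbb E\max_j(1-\vartheta_j^2)^{-2}\le\big((M+1)\,\mathbb E(1-\vartheta_0^2)^{-2\ell}\big)^{1/\ell}\le(Cn\sqrt\ell)^{1/\ell}\le C.$$
It also satisfies $\mathbb E\vartheta_0^4\le C\ell^{-2}$. By Markov's inequality, with probability at least $1/2$,
$$\operatorname{Var}(\vartheta_0\mid\mathcal D)\ge c/\ell,\qquad\mathbb E[\vartheta_0^4\mid\mathcal D]\le C/\ell^2.$$

Let $\vartheta_0'$ be a conditionally independent draw from the posterior. The Paley–Zygmund inequality gives $\Pr(|\vartheta_0-\vartheta_0'|\ge c\ell^{-1/2})\ge c$. On this event, (A.7) shows that any estimator $S$ is at distance at least $ca_0\ell^{-1/2}$ from $\Xi(\vartheta_0)$ or from $\Xi(\vartheta_0')$. By symmetry,
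$$\Pr\big(|S-\Xi(\vartheta_0)|\ge ca_0\ell^{-1/2}\big)\ge c.$$
The supremum over $\mathcal P$ is at least this prior average. The two values of $a_0$, together with the term $n^{-1/2}$, prove (ii). $\square$

*Proof of Lemma 4.* We use the matrix Bernstein inequality [19, Theorem 1.4]. It states that independent centred symmetric $n\times n$ matrices $A_j\preceq RI$ with $\sum\mathbb EA_j^2\preceq\sigma^2I$ satisfy
$$\Pr\Big(\lambda_{\max}\Big(\sum A_j\Big)\ge s\Big)\le n\exp\Big(-\frac{s^2/2}{\sigma^2+Rs/3}\Big).$$
For fixed $s>0$, this tends to zero when $R,\sigma^2\le C\ell^{-2}$.

Let $W=t^2\Gamma^{-1}$. Then $0\preceq W\preceq I$, and $W_{ii}\le Ct^2/w^2$ by Lemma 1. Let $G^0$ have entries $g_j(U_i,\varepsilon_i)$, $j\ge1$, and put $\alpha_i=a^{-1}\sum_j|G^0_{ij}|\in[0,1]$. The $\alpha_i$ are identically distributed and $r$-dependent, with $\mu=\mathbb E\alpha_i^2\ge c$.

Condition on $\varepsilon$, and on each $U_i$ up to reflection about the midpoint of its grid interval. Write $\mathbb E'$ for the conditional expectation. The $N_j$ and $\alpha_i$ are now fixed, and we work on the event (A.8). Because $k$ is odd, the nonzero entries of $G^0$ have independent symmetric signs. The columns $V_j$ of $a^{-1}W^{1/2}G^0$ are therefore independent, with
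$$\mathbb E'|V_j|^2\le N_j\max_iW_{ii}\le C\ell^{-2},\qquad\sum_j\mathbb E'V_jV_j^\top=W^{1/2}\operatorname{diag}(\alpha_i^2)W^{1/2}\preceq I.$$
The fourth moment bound for Rademacher sums gives
$$\mathbb E'\big[|V_j|^2V_jV_j^\top\big]\preceq3\,\mathbb E'|V_j|^2\;\mathbb E'V_jV_j^\top.$$
Apply the matrix inequality to $A_j=\mathbb E'V_jV_j^\top-V_jV_j^\top$. With probability tending to one,
$$\sum_jV_jV_j^\top\succeq W^{1/2}\operatorname{diag}(\alpha_i^2)W^{1/2}-\tfrac\mu4I.$$

Next let $x_i$ be the columns of $W^{1/2}$, so that $|x_i|^2=W_{ii}\le Cn^{-c}$ and $\sum x_ix_i^\top=W$. Apply the same inequality, unconditionally, to $(\mu-\alpha_i^2)x_ix_i^\top$ on each of the $(r+1)^N$ independent classes. With probability tending to one,
$$W^{1/2}\operatorname{diag}(\alpha_i^2)W^{1/2}\succeq\mu W-\tfrac\mu4I.$$
Since $I-W+\mu W\succeq\mu I$, we obtain
$$I-W+a^{-2}W^{1/2}G^0G^{0\top}W^{1/2}\succeq\tfrac\mu2I.\tag{A.10}$$

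The columns of $G-G^0$ have disjoint supports, and their entries are at most $a^2/w$ in absolute value. By (A.8), $\|G-G^0\|_{\rm op}^2\le Ca^2\ell^{-6}$. Moreover,
$$GG^\top\succeq\tfrac12G^0G^{0\top}-\|G-G^0\|_{\rm op}^2\,I.$$
So (A.10) holds for $G$ with $\mu/5$ in place of $\mu/2$. Multiplying on both sides by $\Gamma^{1/2}$ gives $\Sigma+\ell^4GG^\top\succeq(\mu/5)\Gamma$. $\square$

### Proof of Corollary 3.1

On $[-\pi,\pi]^N$ we have $f_L(\omega)\asymp(|\omega|+1/L)^{2\kappa}$. Since $2\kappa>N$,
$$\nu_L(t)\asymp(t^{1/\kappa}+1/L)^{N-2\kappa}.$$
By (A.1), $t\ge L^{-N/2}\ge L^{-\kappa}$, so $\nu_n\asymp t^{N/\kappa-2}$. The equation for $t$ becomes $nt^{1+d+N/(2\kappa)}\asymp1$, which gives $\gamma_1$. The identity $(n\nu_n)^{-\gamma}=n^\gamma t^2$ gives $\gamma_2$. The strict inequalities follow from $\gamma<\gamma_1<1/2$. $\square$

### Proof of Proposition 3.2

Take $U_i$ uniform and $Q(u,z)=z+|u-u_0|^\beta$. Put $K_i=K(|U_i-u_0|/h)$ and $S=\sum_iK_i\psi(Y_i-\xi_q)$. Since $\psi$ is $1$-Lipschitz, $|\check\xi-\xi_q|\ge|S|/\sum K_i$.

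Each summand of $S$ has mean at least $ch^{1+\beta}$, variance of order $h$ and fourth moment $O(h)$. Covariances between distinct sites are $O(h^2)$ and vanish beyond distance $r$. As $h\to0$ and $nh\to\infty$, it follows that
$$\mathbb ES^2\ge c\,(nh+n^2h^{2+2\beta}),\qquad\mathbb ES^4\le C(\mathbb ES^2)^2.$$
Apply the Paley–Zygmund inequality to $S^2$ and Markov's inequality to $\sum K_i$. With probability at least $c$,
$$|\check\xi-\xi_q|\ge c\big((nh)^{-1/2}+h^\beta\big)\ge cn^{-\gamma}.\qquad\square$$
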